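\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\x}{{\bm x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Err}{\mathcal E}

\title{Provable Training of Additive Kernels:\\ Stationary Points, Barrier Terms, and Kernel Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
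The hyperparameters of a Gaussian process are usually trained by local optimization of a nonconvex marginal likelihood, using a single realization of the process. We show that a simple change of the objective makes this procedure reliable for every configuration of data points. Suppose that the covariance of the $N$ labels is an unknown nonnegative combination of $n$ arbitrary kernel matrices plus noise. After adding a logarithmic barrier with weight about $n$, with high probability every stationary point is within about $n^2$ of the true model in Kullback--Leibler divergence, and within about $n^2$ of the global optimum of the log-likelihood. The number $N$ enters only through logarithms. Both orders are sharp for this objective: with a smaller weight, in particular with no barrier, local minima can have divergence of order $N$. Unknown length-scales are covered by a Fourier expansion of the Gaussian kernel into positive definite derivative kernels. For additive Gaussian and Mat\'ern kernels on $P$ arbitrary feature windows, with unknown weights, length-scales and noise level, every stationary point then has divergence $\mathcal O(P^2\log^6N)$.
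\end{abstract}

\section{Introduction}

Additive kernels \cite{duvenaud} make Gaussian process (GP) regression \cite{rw} feasible for large data sets with many features. Given points $\x_1,\dots,\x_N\in\R^d$ and feature windows $\mathcal W_1,\dots,\mathcal W_P\subseteq\{1,\dots,d\}$ of size at most $\dmax$, the additive Gaussian kernel is
\begin{equation}\label{eq:add}
\kappa(\x,\x')=\sum_{s=1}^P\sigma_s^2\exp\Big(-\frac{\|\x^{\mathcal W_s}-\x'^{\mathcal W_s}\|_2^2}{2\ell_s^2}\Big).
\end{equation}
The labels are modeled as $y\sim\mathcal N(0,\Sigma)$ with $\Sigma=K+\beta I$, where $K$ is the kernel matrix and $\beta$ the noise variance. The hyperparameters $\sigma_s$, $\ell_s$ and $\beta$ are commonly chosen by minimizing
\begin{equation}\label{eq:nll}
\log\det\Sigma+y^\intercal\Sigma^{-1}y,
\end{equation}
which is twice the negative log marginal likelihood up to a constant.

Wagner, Nestler and Stoll \cite{wns} demonstrate how strongly the predictions of additive models depend on the hyperparameters. To prepare for gradient-based training, they accelerate products with $K$ and with its length-scale derivative by the non-equispaced fast Fourier transform (NFFT) \cite{ps}. They also propose to arrange features by optimizing one weight per window. The follow-up work \cite{wxnxs} builds a complete training method on these products. The error analysis in both papers concerns the approximation of the kernel and its derivative. It does not say whether the gradient leads to a good model. Since \eqref{eq:nll} can have several local minima, this is unclear even for exact gradients.

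In this paper we answer this question without any assumption on the points or the windows. Windows may overlap, features may be arbitrarily dependent, and the hyperparameters need not be identifiable. We assume that $y$ is one draw from the GP model. The training problem is changed in two ways. First, a logarithmic barrier in the kernel weights is added to \eqref{eq:nll}. Second, each length-scale is replaced by nonnegative weights on a short list of derivative kernels. After these changes, every point with a small gradient is a good model, no matter how it was found.

Section~\ref{sec:obj} reviews earlier guarantees and defines the objective. The estimates for stationary points and two algorithms are given in Section~\ref{sec:est}. Section~\ref{sec:len} treats unknown length-scales and prediction at new points. In Section~\ref{sec:sharp} we show that the barrier weight and the error bound are sharp up to logarithms, and Section~\ref{sec:concl} concludes.

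\subsection*{Main Contributions}
In this summary all parameter ranges are polynomial in $N$, and $\widetilde{\mathcal O}$ hides powers of $\log N$.
\begin{itemize}
\item A global guarantee for sums of $n$ arbitrary kernels and a single sample. With barrier weight $\widetilde{\mathcal O}(n)$, all stationary points have error $\widetilde{\mathcal O}(n^2)$. The error is $\widetilde{\mathcal O}(n)$ if the Fisher information is large (Theorem~\ref{thm:main}).
\item Minimization of \eqref{eq:nll} up to an additive error $\widetilde{\mathcal O}(n^2)$ with $\widetilde{\mathcal O}(n^2)$ gradient evaluations (Proposition~\ref{prop:alg}).
\item The extension to additive kernels with an unknown length-scale in each window, with error $\widetilde{\mathcal O}(P^2)$ (Theorem~\ref{thm:add} and Corollary~\ref{cor:test}).
\item Examples showing that a barrier weight of order $n$ is necessary and that no weight improves the order $n^2$, up to logarithms (Theorem~\ref{thm:sharp}).
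\end{itemize}

\section{Hyperparameter Optimization Techniques}\label{sec:obj}

\subsection{Guarantees for Hyperparameter Optimization in the Literature}

Multimodality of Gaussian likelihoods is a classical concern in spatial statistics \cite{wr,mw} and is illustrated for GPs in \cite[Chapter~5]{rw}. Asymptotic theory, such as \cite{bachoc}, describes the global maximizer under conditions on the design and on identifiability. It does not explain how to reach that maximizer.

Covariance models that are linear in their parameters go back at least to Rao \cite{rao} and Anderson \cite{anderson}. Quadratic estimators for such models are easy to compute, but their accuracy depends on a good initial guess of the covariance. The closest result on the likelihood surface is due to Zwiernik, Uhler and Richards \cite{zur}. They show that the likelihood is concave on a region containing the true parameter with high probability, provided that the number of independent copies of $y$ is a sufficiently large multiple of $N$. In GP regression there is one copy. Chen, Zheng, Al Kontar and Raskutti \cite{czkr} analyze stochastic gradient descent from one copy. They recover the noise variance, and in some cases a signal variance, for fixed length-scales under assumptions on the eigenvalue decay.

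Optimizing kernel weights by \eqref{eq:nll} is the Bayesian form of multiple kernel learning \cite{ns}. Yin et al.\ \cite{yin} obtain a problem of this form by fixing the nonlinear hyperparameters on a grid, and they study the sparsity of its local minima. Convex multiple kernel learning has oracle inequalities whose constants measure the dependence between the kernels \cite{ky}.

We use several known ideas. Logarithmic penalties on variance components were proposed by Chung et al.\ \cite{chung}, with a small constant weight, to avoid estimates on the boundary. Bounding all stationary points by testing the gradient against the true parameter is the strategy of Loh and Wainwright \cite{lw}, who assume restricted strong convexity. Learning from one sample through a covering of the parameter set appears in \cite{dagan} for Ising models, where the objective is convex. To our knowledge, no previous result controls all stationary points of a GP training objective for one sample and arbitrary kernel matrices.

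\subsection{A Training Objective for Sums of Kernels}

Let $K_1,\dots,K_n\in\R^{N\times N}$ be symmetric positive semidefinite with $\tr K_i\le N$. Fix $0<\beta_0\le\tmax$ and put
\[
\Sigma(\theta)=\beta_0I+\sum_{i=1}^n\theta_iK_i,\qquad\theta\in\Theta:=[0,\tmax]^n,\qquad\Lambda:=1+\frac{nN\tmax}{\beta_0}.
\]
An unknown noise level is included by taking one $K_i$ equal to $I$. We have $\Lambda\ge1+nN\ge2$ and $\beta_0I\preceq\Sigma(\theta)\preceq\Lambda\beta_0I$. For a barrier weight $\alpha\ge0$ the objective is
\[
Z_\alpha(\theta)=\log\det\Sigma(\theta)+y^\intercal\Sigma(\theta)^{-1}y-\alpha\sum_{i=1}^n\log\theta_i .
\]
Thus $Z_0$ is the usual objective \eqref{eq:nll}. Let $v=v(\theta)=\Sigma(\theta)^{-1}y$ be the solution of the regression system. The derivative with respect to $\log\theta_i$ is
\begin{equation}\label{eq:grad}
\gamma_i:=\theta_i\,\partial_iZ_\alpha=\tau_i-q_i-\alpha,\qquad
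\tau_i:=\theta_i\tr\big(\Sigma(\theta)^{-1}K_i\big),\qquad q_i:=\theta_i\,v^\intercal K_iv .
\end{equation}
Note that $0\le\tau_i\le N$ and $q_i\ge0$.

\begin{definition}\label{def:stat}
A point $\theta\in(0,\tmax]^n$ is \emph{nearly stationary} if for every $i$ we have $\gamma_i\le\alpha/2$, and in addition $\gamma_i\ge-\alpha/2$ or $\theta_i=\tmax$.
\end{definition}

For $\alpha>0$, every first-order stationary point of $Z_\alpha$ on $\Theta$ is nearly stationary. This includes all local minimizers.

\section{Error Estimates for Stationary Points}\label{sec:est}

Throughout this section $\theta^*\in\Theta$ is arbitrary, $\Sigma_*=\Sigma(\theta^*)$, and $y=\Sigma_*^{1/2}g$ with $g\sim\mathcal N(0,I)$. Entries of $\theta^*$ may vanish. We write $\KL(A\,\|\,B)$ for the Kullback--Leibler divergence of $\mathcal N(0,A)$ from $\mathcal N(0,B)$. Define
\[
T(\theta)=\Sigma_*^{1/2}\Sigma(\theta)^{-1}\Sigma_*^{1/2}
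\]
and let $\mu_1,\dots,\mu_N\in[1/\Lambda,\Lambda]$ be its eigenvalues. With $h(\mu)=(\mu-1)(\min\{\mu,2\}-1)\ge0$, set
\[
H(\theta)=\sum_jh(\mu_j),\qquad M(\theta)=\max\{1,\|T(\theta)\|_2\},\qquad\Err(\theta)=H(\theta)+\frac\alpha2M(\theta).
\]
The central quantity is the derivative of $Z_0$ in the direction away from the truth,
\begin{equation}\label{eq:phi}
\Phi(\theta):=\langle\nabla Z_0(\theta),\theta-\theta^*\rangle=g^\intercal(T^2-T)g-\tr(T-I)=\sum_j(\mu_j-1)(\mu_jg_j^2-1).
\end{equation}
Here $g_j$ are the coordinates of $g$ in an orthonormal eigenbasis of $T$. The middle expression follows from $\sum_i(\theta_i-\theta_i^*)K_i=\Sigma(\theta)-\Sigma_*$.

The idea of the proof can be read off from \eqref{eq:phi}. For fixed $\theta$ the mean of $\Phi$ is $\|T-I\|_F^2$, so the expected objective has no wrong stationary points. For a single sample, however, the $n$ parameters can turn eigenvectors with very large $\mu_j$ almost orthogonal to $g$, and each of these contributes about $-\mu_j$. We show that the total loss is at most of order $nM(\theta)\log\Lambda$. A large $M(\theta)$ requires that some weight is too small by that factor. The barrier then contributes about $\alpha M(\theta)$ and outweighs the loss.

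\subsection{Uniform Estimates}

We use the standard tail bound for Gaussian quadratic forms \cite[Example~2.12]{blm}: for $a\in\R^N$ and $t>0$,
\begin{equation}\label{eq:bern}
\mathbb P\Big(\sum_ja_j(g_j^2-1)>2\|a\|_2\sqrt t+2\|a\|_\infty t\Big)\le\e^{-t}.
\end{equation}

\begin{lemma}\label{lem:det}
For every $\theta\in\Theta$,
\[
\KL(\Sigma_*\,\|\,\Sigma(\theta))\le H(\theta)\log\Lambda,\qquad
\beta_0\|v(\theta)-v(\theta^*)\|_2^2\le2\sum_jh(\mu_j)g_j^2 .
\]
If all $\mu_j\ge2/3$, the divergence is at most $H(\theta)/2$.
\end{lemma}

\begin{proof}
The divergence equals $\frac12\sum_j(\mu_j-1-\log\mu_j)$. For $\mu\ge1$ we have $\mu-1-\log\mu\le h(\mu)$. For $\mu<1$,
\[
\mu-1-\log\mu=\sum_{k\ge2}\frac{(1-\mu)^k}{k}\le h(\mu)\Big(\frac12+\log\frac1\mu\Big).
\]
Since $\log\Lambda>1/2$ and $\log(3/2)<1/2$, both bounds on the divergence follow.

Next, $v(\theta)-v(\theta^*)=\Sigma_*^{-1/2}(T-I)g$, and
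\[
\beta_0I\preceq2\big(\Sigma(\theta)^{-1}+\Sigma_*^{-1}\big)^{-1}=2\,\Sigma_*^{1/2}(T+I)^{-1}\Sigma_*^{1/2}.
\]
It remains to use $(\mu-1)^2/(\mu+1)\le h(\mu)$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $\alpha\ge1500\,n\log\Lambda$ and $t=\alpha/60$. With probability at least $1-\e^{-\alpha/120}$ we have $\|g\|_2^2\le2N+3t$ and, simultaneously for all $\theta\in\Theta$,
\begin{align}
\Phi(\theta)&\ge\tfrac12H(\theta)-\tfrac\alpha4M(\theta),\label{eq:u1}\\
\beta_0\|v(\theta)-v(\theta^*)\|_2^2&\le8\,\Err(\theta),\label{eq:u2}\\
Z_0(\theta)-\min_\Theta Z_0&\le4\,\Err(\theta)\log\Lambda.\label{eq:u3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a fixed parameter.} We claim that for fixed $\theta$ each of the following inequalities fails with probability at most $\e^{-t}$:
\begin{equation}\label{eq:four}
\begin{aligned}
\Phi&\ge H/2-12Mt,&\qquad\textstyle\sum_jh(\mu_j)g_j^2&\le2H+3Mt,\\
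Z_0(\theta)&\ge Z_0(\theta^*)-2t,&\textstyle\sum_j(\mu_j-1)(g_j^2-1)&\le H+3Mt.
\end{aligned}
\end{equation}
Observe that $h(\mu_j)\le|\mu_j-1|\le M$ and $(\mu_j-1)^2\le Mh(\mu_j)$. Hence both $a_j=h(\mu_j)$ and $a_j=\mu_j-1$ satisfy $\|a\|_\infty\le M$ and $\|a\|_2^2\le MH$. The two inequalities on the right follow from \eqref{eq:bern} and $2\sqrt{MHt}\le H+Mt$.

For the first inequality put $a_j=(\mu_j-1)\min\{\mu_j,2\}$. Since $a_j\le(\mu_j-1)\mu_j$, formula \eqref{eq:phi} gives
\[
\Phi\ge H+\sum_ja_j(g_j^2-1),\qquad\|a\|_\infty\le2M,\qquad\|a\|_2^2\le4MH.
\]
Apply \eqref{eq:bern} to $-a$ and use $4\sqrt{MHt}\le H/2+8Mt$. The remaining inequality is Markov's inequality for the likelihood ratio $\exp((Z_0(\theta^*)-Z_0(\theta))/2)$, which has mean one.

\emph{Step 2: a grid.} Let $\varepsilon=1/(20\Lambda^3)$ and $L=\lceil(\Lambda-1)/\varepsilon\rceil\le20\Lambda^4\le\Lambda^9$. Define
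\[
\mathcal G=\{k\tmax/L:k=1,\dots,L\}^n .
\]
By \eqref{eq:bern}, the bound $\|g\|_2^2\le2N+3t$ fails with probability at most $\e^{-t}$. So this bound and \eqref{eq:four} at all grid points hold outside an event of probability
\[
(4\Lambda^{9n}+1)\e^{-t}\le\Lambda^{12n}\e^{-\alpha/60}\le\e^{-\alpha/120}.
\]
From now on we assume that they hold. As $t>17$, we have $N+\|g\|_2^2\le4Nt$, and therefore
\begin{equation}\label{eq:small}
\varepsilon\Lambda^2(N+\|g\|_2^2)\le t/5 .
\end{equation}

\emph{Step 3: rounding.} Given $\theta\in\Theta$, round every coordinate up to obtain $\theta'\in\mathcal G$. Primes denote values at $\theta'$. Then $0\preceq\Sigma'-\Sigma\preceq\varepsilon\beta_0I$, so
\begin{equation}\label{eq:round}
\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma,\qquad M'\le M,\qquad\|T-T'\|_2\le\varepsilon\Lambda .
\end{equation}
The function $h$ is $2$-Lipschitz on $(0,\infty)$. Using Weyl's inequality for $H$, we obtain
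\begin{align*}
|\Phi-\Phi'|&\le3\varepsilon\Lambda^2(N+\|g\|_2^2),&|H-H'|&\le2N\varepsilon\Lambda,\\
|Z_0-Z_0'|&\le N\varepsilon+\varepsilon\Lambda\|g\|_2^2,&\beta_0\|v-v'\|_2^2&\le\varepsilon^2\Lambda^2\|g\|_2^2 .
\end{align*}
By \eqref{eq:small}, all four quantities are at most $t$. Hence $\Phi\ge H/2-14Mt$, which implies \eqref{eq:u1}. Lemma~\ref{lem:det} at $\theta'$ gives
\[
\beta_0\|v-v(\theta^*)\|_2^2\le2t+4(2H'+3Mt)\le8H+22Mt\le8\Err .
\]
Finally, $\min_\Theta Z_0\ge\min_{\mathcal G}Z_0-t\ge Z_0(\theta^*)-3t$. At every parameter we have the identity
\[
Z_0(\theta)-Z_0(\theta^*)=2\KL(\Sigma_*\,\|\,\Sigma(\theta))+\sum_j(\mu_j-1)(g_j^2-1).
\]
Using it at $\theta'$ yields
\[
Z_0(\theta)-\min_\Theta Z_0\le4t+(2\log\Lambda+1)(H+t)+3Mt\le(4H+14Mt)\log\Lambda\le4\Err\log\Lambda .\qedhere
\]
\end{proof}

\subsection{Sums of Arbitrary Kernels}

\begin{theorem}\label{thm:main}
Let $\alpha\ge1500\,n\log\Lambda$. On the event of Lemma~\ref{lem:unif}, which has probability at least $1-\e^{-\alpha/120}$, every nearly stationary point $\theta$ of $Z_\alpha$ satisfies
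\begin{align*}
\KL(\Sigma_*\,\|\,\Sigma(\theta))&\le4\alpha n\log\Lambda,\\
Z_0(\theta)-\min_\Theta Z_0&\le16\alpha n\log\Lambda,\\
\beta_0\|v(\theta)-v(\theta^*)\|_2^2&\le32\alpha n .
\end{align*}
Moreover, let $B_i=\theta_i^*\Sigma_*^{-1/2}K_i\Sigma_*^{-1/2}$ and let $\lambda$ be the smallest eigenvalue of $(\tr B_iB_k)_{i,k}$, which is twice the Fisher information for $\log\theta$. If $\lambda\ge40\alpha n$, then
\[
\KL(\Sigma_*\,\|\,\Sigma(\theta))\le\alpha,\qquad\sum_i(\theta_i/\theta_i^*-1)^2\le5\alpha/\lambda .
\]
\end{theorem}

\begin{proof}
Put $\rho_i=\theta_i^*/\theta_i$, $S_+=\sum_i(\rho_i-1)_+$ and $S_-=\sum_i(1-\rho_i)_+$. Since $\Sigma_*\preceq(1+S_+)\Sigma(\theta)$,
\begin{equation}\label{eq:S}
S_+\ge M-1,\qquad S_-\le n .
\end{equation}
By \eqref{eq:grad}, $\Phi=\sum_i(1-\rho_i)(\gamma_i+\alpha)$. If $\rho_i>1$, then $\theta_i<\tmax$, and so $\gamma_i+\alpha\ge\alpha/2$. For all other indices we use $\gamma_i+\alpha\le3\alpha/2$. Together with \eqref{eq:u1} this gives
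\[
\frac H2-\frac\alpha4M\le\Phi\le-\frac\alpha2S_++\frac{3\alpha}2S_-\le-\frac\alpha2(M-1)+\frac{3\alpha}2S_- .
\]
Rearranging,
\begin{equation}\label{eq:key}
\Err\le\alpha+3\alpha S_-\le4\alpha n .
\end{equation}
The first three claims now follow from Lemma~\ref{lem:det}, \eqref{eq:u3} and \eqref{eq:u2}.

Let $\lambda\ge40\alpha n$, which forces all $\theta_i^*>0$. Put $c_i=\theta_i/\theta_i^*-1$, so that $T^{-1}-I=\sum_ic_iB_i$. Let $r=1/\max\{1,2\|c\|_\infty\}$. Because $B_i\succeq0$ and $\sum_iB_i\preceq I$, the eigenvalues $z_j=r(1/\mu_j-1)$ of $r(T^{-1}-I)$ satisfy $|z_j|\le1/2$. If $\mu_j\ge2/3$, then $z_j^2\le(\mu_j-1)^2/\mu_j^2\le\frac94h(\mu_j)$. Otherwise $z_j^2\le\frac14\le\frac94h(\mu_j)$. Summing over $j$,
\[
\lambda r^2\|c\|_2^2\le\tfrac94H .
\]
If $r<1$, then $r\|c\|_2\ge1/2$, and we would get $\lambda\le9H\le36\alpha n$. Hence $r=1$ and all $\mu_j\ge2/3$. Also $(1-\rho_i)_+\le|c_i|$, so $S_-\le\frac32\sqrt{nH/\lambda}$. The first inequality in \eqref{eq:key} becomes
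\[
H\le\frac\alpha2+\frac92\sqrt{\frac{\alpha H}{40}},
\]
which implies $H\le2\alpha$. The last two claims follow from Lemma~\ref{lem:det} and $\lambda\|c\|_2^2\le\frac94H$.
\end{proof}

For the smallest admissible $\alpha$ the divergence is $\mathcal O(n^2\log^2\Lambda)$ in general, and $\mathcal O(n\log\Lambda)$ when the Fisher information is large. These bounds refer to the joint law of all $N$ labels. For comparison, a covariance that is wrong by a factor of two has divergence of order $N$.

\begin{remark}
The model need not be exact. The event of Lemma~\ref{lem:unif} is a set of vectors $y$. Suppose that $y$ has any law whose divergence from $\mathcal N(0,\Sigma_*)$ is at most $\Delta$. By the data processing inequality, the event then fails with probability at most $120(\Delta+\log2)/\alpha$.
\end{remark}

\subsection{Computing a Solution}

Theorem~\ref{thm:main} applies to any optimizer. To show that its hypothesis can be met in polynomial time, we add the barrier to the multiplicative update of Zhou, Hu, Zhou and Lange \cite{zhzl}.

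\begin{algorithm}[Multiplicative training]\label{alg}\mbox{}\\
\textbf{Input:} Matrices $K_1,\dots,K_n$, labels $y$, and parameters $\beta_0,\tmax,\alpha$.
\begin{enumerate}
\item Set $\theta_i=\tmax$ for all $i$.
\item While $\theta$ is not nearly stationary, compute $\tau_i$ and $q_i$ by \eqref{eq:grad}. For all indices $i$ that violate Definition~\ref{def:stat}, set
\[
\theta_i\leftarrow\min\Big\{\tmax,\ \theta_i\sqrt{(q_i+\alpha)/\tau_i}\Big\}.
\]
\end{enumerate}
\textbf{Output:} A nearly stationary point $\theta$.
\end{algorithm}

\begin{proposition}\label{prop:alg}
On the event of Lemma~\ref{lem:unif} the following statements hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} stops after $\mathcal O((1+N/\alpha)^2\log\Lambda)$ iterations.
\item[(b)] If $\theta^*\in[0,\tmax/2]^n$, then $\mathcal O(n^2\log\Lambda)$ evaluations of $Z_0$ and its gradient suffice to find $\theta\in\Theta$ with $Z_0(\theta)-\min_\Theta Z_0\le16\alpha n\log\Lambda$.
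\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\theta_i^+=r_i\theta_i$ with $r_i>0$. Write $y=\beta_0v+\sum_i\theta_iK_iv$ in the formula $y^\intercal\Sigma(\theta^+)^{-1}y=\max_w(2w^\intercal y-w^\intercal\Sigma(\theta^+)w)$. Maximizing term by term bounds it by $\beta_0\|v\|_2^2+\sum_iq_i/r_i$, with equality if all $r_i=1$. Concavity of $\log\det$ and $-\log r\le1/r-1$ then give
\[
Z_\alpha(\theta^+)-Z_\alpha(\theta)\le\sum_i\big[\tau_i(r_i-1)+(q_i+\alpha)(1/r_i-1)\big].
\]
Each bracket is convex in $r_i$, vanishes at $1$, and is minimized at $\sqrt{(q_i+\alpha)/\tau_i}$. So no bracket is positive in Algorithm~\ref{alg}. An update that is not clipped at $\tmax$ contributes a decrease of
\[
\big(\sqrt{\tau_i}-\sqrt{q_i+\alpha}\big)^2\ge\frac{\gamma_i^2}{4\tau_i+2|\gamma_i|}\ge\frac{\alpha^2}{16N+4\alpha}.
\]
A clipped update starts below $\tmax$, so the preceding update of the same coordinate was not clipped. Thus at least half of all updates are not clipped. From the starting point, $Z_\alpha$ can decrease by at most $N\log\Lambda+\|g\|_2^2\le N\log\Lambda+2N+\alpha$. This proves (a).

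(b) For every $\theta\in(0,\tmax]^n$, \eqref{eq:u1} and \eqref{eq:S} give
\[
\langle\nabla Z_\alpha(\theta),\theta-\theta^*\rangle=\Phi+\alpha(S_+-S_-)\ge\tfrac12\Err-\tfrac32\alpha n .
\]
If $\Err(\theta)>4\alpha n$, the right-hand side exceeds $1$. Since $\partial_iZ_\alpha\le N/\beta_0$, the half-space $\{\vartheta:\langle\nabla Z_\alpha(\theta),\vartheta-\theta\rangle\le0\}$ then contains the cube $\theta^*+[0,\beta_0/(2nN)]^n\subseteq\Theta$.

Run the central-cut ellipsoid method from the ball circumscribing $\Theta$. Use this half-space at centers in $(0,\tmax]^n$, stopping if the gradient vanishes, and use a coordinate half-space containing $\Theta$ at all other centers. Each cut multiplies the volume by at most $\e^{-1/(2n+2)}$ \cite{gls}. The initial volume is at most $(2\sqrt n\Lambda)^n$ times that of the cube. Hence a center with $\Err\le4\alpha n$ occurs within $\mathcal O(n^2\log\Lambda)$ steps. Return the evaluated center with the smallest $Z_0$ and apply \eqref{eq:u3}.
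\end{proof}

\section{Unknown Length-Scales and Derivative Kernels}\label{sec:len}

The length-scale enters \eqref{eq:add} nonlinearly, and a small derivative with respect to it certifies nothing. Indeed, as observed in \cite{wns}, the derivative matrix is almost zero whenever $\ell$ is very small or very large. In this section we turn the length-scale into linear parameters, so that Theorem~\ref{thm:main} applies.

\subsection{Fourier Theory}

Put $a=\dmax/2$. For $k\ge0$ let $\bm\omega_k$ be a random vector in $\R^{\dmax}$ with density proportional to $\|\bm\omega\|_2^{2k}\e^{-\|\bm\omega\|_2^2/2}$. Define $\psi_k$ by
\[
\psi_k(\|\bm r\|_2^2/2)=\mathbb E\cos(\bm\omega_k^\intercal\bm r).
\]
Then $\psi_k(0)=1$, and $\psi_k(\|\x-\x'\|_2^2/2\ell^2)$ is a positive definite kernel in every dimension up to $\dmax$. These are the Laguerre--Gaussian kernels of meshfree approximation \cite{fasshauer}. The next lemma is the Fourier transform of the classical expansion of a scaled chi-square law into a mixture of chi-square laws \cite{rp}.

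\begin{lemma}\label{lem:lag}
For $0\le\xi\le1/2$ and $z\ge0$,
\begin{equation}\label{eq:lag}
\exp\Big(-\frac z{1-\xi}\Big)=\sum_{k\ge0}w_k(\xi)\psi_k(z),\qquad w_k(\xi)=(1-\xi)^a\frac{\Gamma(k+a)}{\Gamma(a)\,k!}\,\xi^k\ge0 .
\end{equation}
The weights sum to one, and $\sum_{k\ge k_0}w_k(\xi)\le2^a(2/3)^{k_0}$.
\end{lemma}

\begin{proof}
For $z=\|\bm r\|_2^2/2$, the left-hand side is the characteristic function of the density
\[
\Big(\frac{1-\xi}{2\pi}\Big)^a\e^{-(1-\xi)\|\bm\omega\|_2^2/2}
=(1-\xi)^a\sum_{k\ge0}\frac{\xi^k}{k!}\Big(\frac{\|\bm\omega\|_2^2}2\Big)^k\frac{\e^{-\|\bm\omega\|_2^2/2}}{(2\pi)^a}.
\]
Under the standard normal law, $\|\bm\omega\|_2^2/2$ has $k$-th moment $\Gamma(k+a)/\Gamma(a)$. So the $k$-th term is $w_k(\xi)$ times the density of $\bm\omega_k$, which proves \eqref{eq:lag}. By the binomial series, $\sum_k(3/2)^kw_k(\xi)=\big(\frac{1-\xi}{1-3\xi/2}\big)^a\le2^a$. The tail bound follows.
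\end{proof}

Differentiating \eqref{eq:lag} at $\xi=0$ shows that $\psi_k$ is a linear combination of the Gaussian kernel and its first $k$ length-scale derivatives. In the notation of \cite{wns}, with $z=\|\bm r\|_2^2/2\ell^2$,
\[
\psi_0(z)=\e^{-z}=\kappa^{\mathrm{gauss}},\qquad\psi_1(z)=(1-z/a)\e^{-z}=\kappa^{\mathrm{gauss}}-\kappa^{\mathrm{der}}/a .
\]
Thus a logarithmic number of positive definite kernels represents a whole interval of length-scales with nonnegative weights.

\subsection{Additive Gaussian and Mat\'ern Kernels}

We allow each window to carry an arbitrary mixture of length-scales. Let the true kernel be
\begin{equation}\label{eq:mix}
\kappa^\circ(\x,\x')=\sum_{s=1}^P\sigma_s^2\int_0^\infty\exp\Big(-\frac{\|\x^{\mathcal W_s}-\x'^{\mathcal W_s}\|_2^2}{2\ell^2}\Big)\,\mathrm d\nu_s(\ell),
\end{equation}
with unknown $\sigma_s^2\in[0,\tmax]$ and unknown probability measures $\nu_s$. Let $\Sigma_\circ=K^\circ+\beta I$ with unknown $\beta\in[\beta_0,\beta_0+\tmax]$. Fix $\delta\in(0,1)$, put $\eta=\delta\beta_0/(2PN^2\tmax)$, and suppose that
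\begin{equation}\label{eq:range}
\nu_s([\ell_{\min},\ell_{\max}])\ge1-\eta\qquad\text{for all }s .
\end{equation}
Point masses give \eqref{eq:add}. The Mat\'ern$(\frac12)$ kernel $\e^{-\|\bm r\|_2/\ell_s}$ arises when $\nu_s$ is the law of $\ell_s|u|$ with $u\sim\mathcal N(0,1)$. In that case \eqref{eq:range} holds if $\ell_{\min}\le\eta\ell_s/2$ and $\ell_{\max}\ge\ell_s\sqrt{2\log(4/\eta)}$. The other Mat\'ern kernels are also of the form \eqref{eq:mix}.

Let $J=\lfloor2\log_2(\ell_{\max}/\ell_{\min})\rfloor+1$ and $k_0=\lceil\log(2^a/\eta)/\log(3/2)\rceil$. We train with the identity matrix and the kernel matrices of
\begin{equation}\label{eq:dict}
\psi_k\Big(\frac{2^j\|\x^{\mathcal W_s}-\x'^{\mathcal W_s}\|_2^2}{2\ell_{\max}^2}\Big),\qquad1\le s\le P,\quad0\le j<J,\quad0\le k<k_0 .
\end{equation}
These are $n=1+PJk_0$ positive semidefinite matrices with unit diagonal. If $\beta$ is known, we set $\beta_0=\beta$ and omit the identity, so that $n=PJk_0$.

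\begin{theorem}\label{thm:add}
Let the points and windows be arbitrary, let $y\sim\mathcal N(0,\Sigma_\circ)$, and let $\alpha\ge1500\,n\log\Lambda$. With probability at least $1-\delta-\e^{-\alpha/120}$, every nearly stationary point $\theta$ of $Z_\alpha$ satisfies
\[
\KL(\Sigma_\circ\,\|\,\Sigma(\theta))\le5\alpha n\log\Lambda,\qquad Z_0(\theta)-\min_\Theta Z_0\le16\alpha n\log\Lambda .
\]
If $\beta$ is known, then the fitted values $\hat f(\theta)=y-\beta v(\theta)$ and the true posterior mean $\hat f^\circ=K^\circ\Sigma_\circ^{-1}y$ also satisfy
\[
\|\hat f(\theta)-\hat f^\circ\|_2^2\le36\,\beta\alpha n .
\]
\end{theorem}

\begin{proof}
Every $\ell\in[\ell_{\min},\ell_{\max}]$ can be written as $\ell^2=(1-\xi)2^{-j}\ell_{\max}^2$ with $0\le j<J$ and $0\le\xi<1/2$. Insert \eqref{eq:lag} into \eqref{eq:mix}. Discard the terms with $k\ge k_0$ and the length-scales outside $[\ell_{\min},\ell_{\max}]$, and give the identity the weight $\beta-\beta_0$. This defines $\theta^*\in\Theta$. The discarded terms are positive semidefinite, so
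\[
R:=\Sigma_\circ-\Sigma_*\succeq0,\qquad\tr R\le2\eta PN\tmax=\delta\beta_0/N .
\]
Using $u-\log(1+u)\le u^2/2$ for $u\ge0$, we get $\KL(\Sigma_\circ\,\|\,\Sigma_*)\le\delta^2/4$. By Pinsker's inequality the two laws differ by at most $\delta$ in total variation. Hence $g=\Sigma_*^{-1/2}y$ lies in the event of Lemma~\ref{lem:unif} with the stated probability, and the conclusions of Theorem~\ref{thm:main} hold.

This gives the bound on $Z_0$. Since $\det\Sigma_\circ\ge\det\Sigma_*$,
\[
\KL(\Sigma_\circ\,\|\,\Sigma(\theta))\le\KL(\Sigma_*\,\|\,\Sigma(\theta))+\tfrac12\tr(\Sigma(\theta)^{-1}R)\le4\alpha n\log\Lambda+\tfrac12 .
\]
For the last claim put $v^\circ=\Sigma_\circ^{-1}y$. Then $v(\theta^*)-v^\circ=\Sigma_*^{-1}Rv^\circ$ and $\beta_0\|v^\circ\|_2^2\le y^\intercal\Sigma_\circ^{-1}y\le\|g\|_2^2$. Therefore $\beta_0\|v(\theta^*)-v^\circ\|_2^2\le\|g\|_2^2/N^2\le\alpha/15$. The triangle inequality gives $\beta_0\|v(\theta)-v^\circ\|_2^2\le36\alpha n$, and $\hat f(\theta)-\hat f^\circ=\beta(v^\circ-v(\theta))$.
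\end{proof}

\begin{remark}
Suppose that $\dmax$ is fixed and that $P$, $1/\delta$, $\tmax/\beta_0$ and $\ell_{\max}/\ell_{\min}$ are polynomially bounded in $N$. Then $n=\mathcal O(P\log^2N)$, and we may take $\alpha=\mathcal O(P\log^3N)$. The divergence is $\mathcal O(P^2\log^6N)$, and the squared distance to the true posterior mean is $\mathcal O(\beta P^2\log^5N)$. The true posterior mean itself has expected squared error $\beta\tr(K^\circ\Sigma_\circ^{-1})$. For fixed $P$, the price of training is therefore of lower order whenever this trace grows like a power of $N$, as is typical for Mat\'ern kernels and for short length-scales.
\end{remark}

\begin{remark}
For given $\theta$, the kernels \eqref{eq:dict} of one window add up to a single radial kernel. A product with $\Sigma(\theta)$ thus still needs one fast summation per window, with a bandwidth that resolves its shortest length-scale. The gradient need not be exact. If the $\gamma_i$ are computed with error at most $\alpha/4$ and pass the test of Definition~\ref{def:stat} with $\alpha/4$ in place of $\alpha/2$, then $\theta$ is nearly stationary.
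\end{remark}

\subsection{Prediction at New Points}

Now let $\x_1,\dots,\x_N$ be drawn independently from an arbitrary distribution $\pi$, independently of the process and the noise. Let $p_j^\theta(\cdot\,|\,\x)$ be the predictive density of a label at $\x$ under the trained model, given the first $j-1$ observations. Let $p_j^\circ(\cdot\,|\,\x)$ be the same density under the true model. Their squared Hellinger distance at a fresh point is
\[
D_j(\theta)=\frac12\iint\Big(\sqrt{p_j^\theta(u\,|\,\x)}-\sqrt{p_j^\circ(u\,|\,\x)}\Big)^2\,\mathrm du\,\mathrm d\pi(\x).
\]
It compares both the predictive means and the predictive variances. The noise level may be unknown.

\begin{corollary}\label{cor:test}
In the setting of Theorem~\ref{thm:add}, with probability at least $1-\delta-2\e^{-\alpha/120}$, every nearly stationary point satisfies
\[
\frac1N\sum_{j=1}^ND_j(\theta)\le\frac{9\alpha n\log\Lambda}N .
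\]
\end{corollary}

\begin{proof}
We use the standard passage from likelihood to Hellinger distance, see for instance \cite{zhang}. Let $t$, $\varepsilon$ and $\mathcal G$ be as in Lemma~\ref{lem:unif}. They do not depend on the points. Put $Z^\circ=\log\det\Sigma_\circ+y^\intercal\Sigma_\circ^{-1}y$.

Fix $\theta'\in\mathcal G$. Given the first $j-1$ observations, $(p_j^{\theta'}/p_j^\circ)^{1/2}(y_j\,|\,\x_j)$ has mean $1-D_j(\theta')\le\e^{-D_j(\theta')}$. The product of these ratios over $j$ is $\exp(-(Z_0(\theta')-Z^\circ)/4)$. By Markov's inequality and a union bound, outside an event of probability $\e^{-\alpha/120}$,
\[
\sum_jD_j(\theta')\le\tfrac14\big(Z_0(\theta')-Z^\circ\big)+t\qquad\text{for all }\theta'\in\mathcal G .
\]
Apply Theorem~\ref{thm:add} conditionally on the points. Let $\theta$ be nearly stationary and let $\theta'$ be its rounding. Since $\Sigma_*\preceq\Sigma_\circ\preceq(1+1/N)\Sigma_*$, we have $Z_0(\theta^*)-Z^\circ\le\|g\|_2^2/N\le4t$. Also $Z_0(\theta')\le Z_0(\theta^*)+16\alpha n\log\Lambda+t$. Hence $\sum_jD_j(\theta')\le4\alpha n\log\Lambda+3t$.

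It remains to compare the predictions for $\theta$ and $\theta'$. The first relation in \eqref{eq:round} holds on any set of at most $N$ points, in particular on $\x_1,\dots,\x_{j-1},\x$. Let $w^\intercal y_{<j}$ and $w'^\intercal y_{<j}$ be the two predictive means, and let $s^2$ and $s'^2$ be the variances. Then $s^2\le s'^2\le(1+\varepsilon)s^2$. Under the model $\theta$, the linear predictor $w'$ has mean squared error
\[
s^2+(w-w')^\intercal\Sigma_{<j}(w-w')\le s'^2,
\]
where $\Sigma_{<j}$ is the leading block of $\Sigma(\theta)$. By the Cauchy--Schwarz inequality,
\[
\big((w-w')^\intercal y_{<j}\big)^2\le\varepsilon s^2\,y_{<j}^\intercal\Sigma_{<j}^{-1}y_{<j}\le\varepsilon s^2\,y^\intercal\Sigma(\theta)^{-1}y\le\varepsilon s^2\Lambda\|g\|_2^2 .
\]
So the Kullback--Leibler divergence of $p_j^\theta(\cdot\,|\,\x)$ from $p_j^{\theta'}(\cdot\,|\,\x)$ is at most $\varepsilon(1+\Lambda\|g\|_2^2)/2$, and this also bounds their squared Hellinger distance. By \eqref{eq:small}, the sum of these bounds over $j$ is at most $t$. The triangle inequality gives $\sum_jD_j(\theta)\le8\alpha n\log\Lambda+8t\le9\alpha n\log\Lambda$.
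\end{proof}

\section{Variation of the Barrier Weight}\label{sec:sharp}

We return to general matrices $K_i$. The next theorem shows that the barrier cannot be omitted, and that a weight of constant size is not enough.

\begin{theorem}\label{thm:sharp}
There is a constant $c>0$ with the following property. Let $N$ be sufficiently large, $2n^2\le N$, $\beta_0=1$ and $\tmax=N^{22}$.
\begin{enumerate}
\item[(a)] If $0\le\alpha\le cn/\log^2N-1$, there are $K_1,\dots,K_n$ and $\theta^*\in\Theta$ such that, with probability at least $1-4/N$, the function $Z_\alpha$ has a local minimizer $\theta$ that underestimates the variances of at least $N/2$ labels by a factor of at least $1.9$, and $\KL(\Sigma_*\,\|\,\Sigma(\theta))\ge N/16$.
\item[(b)] If $\alpha\ge2$, there are $K_1,\dots,K_n$ and $\theta^*\in\Theta$ such that, for every $y$, the only local minimizer $\theta$ of $Z_\alpha$ satisfies $\KL(\Sigma_*\,\|\,\Sigma(\theta))\ge2\min\{\alpha n,N\}\log N$.
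\end{enumerate}
\end{theorem}

\begin{proof}
(a) The true kernel will be strong on a few coordinates and weak on many. Auxiliary kernels will fit the strong coordinates so well that increasing the true weight does not pay locally. We construct matrices of trace at most $N^7$ with weights in $[0,N^{16}]$. Dividing the matrices by $N^6$ and multiplying the weights by $N^6$ gives the stated normalization and changes $Z_\alpha$ only by a constant.

\emph{Step 1: the matrices.} Put
\[
B=\lceil3\alpha\rceil+9,\qquad p=\lceil\alpha\rceil+2,\qquad k_1=\lceil11\log_2N\rceil,\qquad k_2=\lceil7\log N\rceil .
\]
The \emph{head} consists of $B$ blocks of coordinates. Each block has one pivot coordinate and, for each level $k=0,\dots,k_1-1$, a further $k_2$ ordinary coordinates. For an ordinary coordinate $j$ of level $k$ with pivot $o$, and for $s\in\{-1,0,1\}$, define
\[
u_{j,s}=e_j+s\,2^{-k}N\,e_o,\qquad K_{j,s}=u_{j,s}u_{j,s}^\intercal+N^6\,\Pi_{j,s}.
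\]
Here $\Pi_{j,s}$ projects onto $p$ private coordinates, which lie outside the head and are used by no other matrix. For small $c$ there are $3Bk_1k_2\le n-1$ of these matrices. The head and the private coordinates together number at most $n(p+1)\le n^2\le N/2$. The other coordinates form the \emph{tail}. Let
\[
\theta_1^*=N^{16}-1,\qquad K_1=\Pi_{\mathrm{head}}+\Pi_{\mathrm{tail}}/\theta_1^* .
\]
Add zero matrices to reach a total of $n$, and set all other true weights to zero. Then $\Sigma_*$ is diagonal, with entries $N^{16}$ on the head, $1$ on the private coordinates and $2$ on the tail.

\emph{Step 2: fitting the head.} In this proof $g_j$ denotes the $j$-th standard coordinate of $g$. With probability at least $1-4/N$ the following hold: $\|g\|_2^2\le2N$, all $|g_j|\ge N^{-2}$, and every level of every block contains a coordinate with $|g_j|\in[1/2,1]$. Indeed, the three failure probabilities are at most $2/N$, $1/N$ and $N\cdot0.71^{k_2}\le1/N$.

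In each block we choose signs $s_j$ level by level to make the residual $y_o-\sum_js_j2^{-k(j)}Ny_j$ small, where $k(j)$ is the level of $j$. Suppose that before level $k$ its modulus is at most $2^{-k}N^9$, which is true for $k=0$. A coordinate of this level with $|g_j|\in[1/2,1]$ offers a step of length between $2^{-k-1}N^9$ and $2^{-k}N^9$ in either direction. A suitable $s_j\in\{-1,0,1\}$ therefore halves the bound. The other signs of the level are set to zero. The final residual is at most $N^{-2}$ in modulus.

Call the pairs $(j,s_j)$ \emph{active} and the other pairs \emph{inactive}. Let $A$ have the columns $u_{j,s_j}$, restricted to the head, and let $b$ be the vector of the ordinary entries of $y$. Then
\[
y_{\mathrm{head}}=Ab+r,\qquad\|r\|_2\le1/N,\qquad\|b\|_2\le N^9,\qquad|b_j|\ge N^6 .
\]
The ordinary rows of $A$ form an identity matrix. Hence $A^\intercal A\succeq I$, and the range of $A$ has codimension $B$ in the head.

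\emph{Step 3: a trapping region.} Let $\mathcal R\subset\Theta$ be the box given by
\[
\theta_1\le1,\qquad\theta_{j,s}\ge N^{10}\ \text{for active pairs},\qquad\theta_{j,s}\le N^{-4}\ \text{for inactive pairs}.
\]
The matrix $\Sigma(\theta)$ consists of a head block and a diagonal remainder. For $\theta\in\mathcal R$ the head block is $C=F+A\Omega A^\intercal$, where $\Omega$ is the diagonal matrix of active weights and $I\preceq F\preceq3I$. Put $w=A(A^\intercal A)^{-1}\Omega^{-1}b$. Then $\|w\|_2\le1/N$ and $Cw=Fw+Ab$. Consequently
\[
v_{\mathrm{head}}=w+C^{-1}(r-Fw),\qquad\|v_{\mathrm{head}}\|_2\le5/N .
\]
The vector $\hat b=\Omega A^\intercal v_{\mathrm{head}}$ satisfies $A(b-\hat b)=Fv_{\mathrm{head}}-r$, so $\|b-\hat b\|_2\le1$. We now determine the sign of \eqref{eq:grad} on the three kinds of faces that define $\mathcal R$.
\begin{itemize}
\item If an active weight equals $N^{10}$, then its value of $q$ is at least $\hat b_j^2/N^{10}\ge(N^6-1)^2/N^{10}>N\ge\tau$. Thus $\gamma<0$.
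\item If an inactive weight equals $N^{-4}$, then its private coordinates give $\tau\ge pN^2/(1+N^2)\ge p-1/N$. Also $q\le N^{-4}\|u_{j,s}\|_2^2\|v_{\mathrm{head}}\|_2^2+\|g\|_2^2/N^2\le3/N$. Thus $\gamma\ge p-1-\alpha>0$.
\item If $\theta_1=1$, consider a unit vector $z$ in the head that is orthogonal to the range of $A$. It satisfies $z^\intercal C^{-1}z\ge1/(z^\intercal Cz)\ge1/3$. Hence $\tau_1\ge B/3\ge\alpha+3$. Also $q_1\le\|v_{\mathrm{head}}\|_2^2+4N/\theta_1^*\le1$. Thus $\gamma_1>0$.
\end{itemize}
The function $Z_\alpha$ is lower semicontinuous and attains a finite minimum on $\mathcal R$. By these signs, a minimizer lies on none of the three kinds of faces. It is therefore a local minimizer on $\Theta$. Each tail coordinate contributes an eigenvalue $\mu=2/(1+\theta_1/\theta_1^*)\ge1.9$ to $T$. So the divergence is at least $\frac N4(0.9-\log1.9)\ge N/16$.

(b) Let $p=\min\{\lfloor\alpha/2\rfloor,\lfloor N/n\rfloor\}$, let the $K_i$ project onto disjoint sets of $p$ coordinates, and let $\theta^*=0$. Then $\gamma_i\le p-\alpha<0$ everywhere, so the only local minimizer has all weights equal to $\tmax$. Its divergence is at least $\frac{np}2(22\log N-1)\ge10np\log N$, and $np\ge\min\{\alpha n,N\}/4$.
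\end{proof}

\begin{remark}
Let $n\ge3c^{-1}\log^2N$ in Theorem~\ref{thm:sharp}. Then every $\alpha\ge0$ falls under (a) or is at least $\frac23cn/\log^2N\ge2$. In both cases some instance has a local minimizer with divergence $\Omega(n^2/\log N)$. For the same parameters, Theorem~\ref{thm:main} gives the upper bound $\mathcal O(n^2\log^2N)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that local optimization trains a sum of kernels reliably from one sample and on arbitrary data points, once a logarithmic barrier of sufficient weight is added to the marginal likelihood. The required weight is of order $n$ and the resulting worst-case error is of order $n^2$, both up to logarithms. Derivative kernels, used in \cite{wns} to compute gradients, serve here as components of the model and extend the guarantee to unknown length-scales.

The results are theoretical. The constants have not been optimized and are too large to prescribe $\alpha$ in practice, and we report no experiments. The trained kernel is a mixture, so it does not single out one length-scale per window. The examples of Section~\ref{sec:sharp} use general positive semidefinite matrices, and smaller weights may suffice for particular additive kernels. It remains open whether a different polynomial-time method achieves the error $\widetilde{\mathcal O}(n)$ without a condition on the Fisher information.

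\end{document}
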